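# Differentiating Nonsmooth Trajectories of Parametric Monotone Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the flow of $\dot x\in-\partial g(x)-B_\theta(x)$, with $g$ convex, $B$ Lipschitz and both semialgebraic, is a path differentiable function of the parameter and of the initial state. No transversality, strict complementarity or finite switching assumption is made. When $g$ also depends on $\theta$, the result holds outside a lower-dimensional set of parameters. Ordinary backpropagation through forward-backward time stepping gives wrong derivatives, however small the step. We show that averaging each Jacobian along its step yields a conservative Jacobian in the limit. The result does not extend from subdifferentials to monotone operators: we construct a semialgebraic strongly monotone operator on $\mathbb R^4$ whose flow is not path differentiable.

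**Keywords.** Maximal monotone operator, differential inclusion, conservative Jacobian, automatic differentiation, Lipschitz selection, non-oscillation.

**AMS subject classifications.** 34A60, 49J52, 49K40, 47H05, 14P10.

## 1 Introduction

We study the parametric differential inclusion
$$\dot x(t)\in-\mathcal A_\theta(x(t))-B_\theta(x(t)),\qquad x(0)=x_0(\theta),\tag{1}$$
where $\mathcal A_\theta$ is maximal monotone and $B_\theta$ is Lipschitz. With $\mathcal A_\theta=\partial g_\theta$, it describes projected dynamical systems, dry friction, subgradient flows and primal-dual flows. Fitting or controlling such a model by gradient methods requires a derivative of $\theta\mapsto x(T,\theta)$ that obeys the chain rule.

Bolte, Pauwels and Silveti-Falls [4] obtained such a derivative for the equilibria of (1). They showed that semialgebraic strongly monotone problems have path differentiable solutions, with a conservative Jacobian computed from the forward-backward map. We ask whether the same calculus differentiates the trajectories, which this map generates as its step tends to zero. Trajectories are not semialgebraic, their velocities jump, and they may reach the singularities of $\mathcal A_\theta$ tangentially.

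**Lipschitz vector fields.** Marx and Pauwels [16] proved that Lipschitz path differentiable vector fields have path differentiable flows. Their proof rests on a variational equation with bounded coefficients, which (1) does not have.

**Switching systems.** At an isolated transversal crossing, derivatives are updated by a saltation matrix [12]. Grazing and simultaneous events require separate treatment [21]. Directional derivatives are known for polyhedral Skorokhod maps under a boundary condition on the path [15], and for the play operator on non-obtuse polyhedra [7].

**Differentiating discretizations.** Stewart and Anitescu [22] showed that time stepping for discontinuous equations can give wrong gradients for all step sizes. The usual remedies are smoothing and switch detection [18, 22]. The limit theorems for conservative Jacobians in [5, 20] concern iterations of a fixed contraction and definable families. Neither covers a vanishing step.

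**Our approach.** We keep the scheme and the Jacobians of [4], but average each Jacobian along the segment joining two iterates. The discrete velocity then solves the linearized recursion exactly, and this accounts for the variation of switching times. The remaining variations are tangent to strata. We transport them by Lipschitz vector fields in the spirit of Verdier and Mostowski [17, 23], built with the finiteness principle of Fefferman and Shvartsman [11].

**Main results.** Theorem 3.4 states that, for subdifferentials, the limits of the averaged Jacobians form a conservative Jacobian for $x(T,\cdot)$. Corollary 5.1 implements the average by randomizing backpropagation, with no event detection. Theorem 4.1 shows that the hypotheses of [4], semialgebraicity and strong monotonicity, do not suffice for trajectories.

The proof uses a non-oscillation theorem (Theorem 3.5). Non-oscillation of gradient trajectories, conjectured in connection with [14], was recently proved in [24, 25]. The second paper also reports a result for subgradient flows of locally Lipschitz potentials. We need an extended-valued $g$ and a nonpotential term $B$, so we give a complete proof. We claim no priority for the potential case.

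### 1.1 Organization of the paper

Section 2 collects the tools. Section 3 proves the main theorem, Section 4 gives the counterexample, and Section 5 gives applications. Section 6 discusses our choices and their limits. The appendix proves non-oscillation.

## 2 Background

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, and $\mathrm{Jac}^c$ for the Clarke Jacobian. The constant $C$ may change from line to line, and $a\lesssim b$ means $a\le Cb$.

### 2.1 Convex analysis

Let $g$ be closed, proper and convex, let $B$ be $\beta$-Lipschitz, and let $\partial g(x_0)\ne\emptyset$. We use the following classical facts [2, 6]. The inclusion $\dot x\in-\partial g(x)-B(x)$ has a unique locally Lipschitz solution starting at $x_0$. Its right derivative exists everywhere, is right continuous, and is the element of least norm of $-\partial g(x)-B(x)$. The function $e^{-\beta t}|\dot x(t)|$ is nonincreasing. Finally, $g(x(t))$ is absolutely continuous, with derivative $-\langle\dot x+B(x),\dot x\rangle$.

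### 2.2 Conservative calculus

A *conservative Jacobian* for a locally Lipschitz map $f$ is a locally bounded set-valued map $\mathcal J$, with nonempty values and closed graph, such that along every absolutely continuous curve, for almost every $s$,
$$\tfrac{d}{ds}f(\theta(s))=J\theta'(s)\quad\text{for all }J\in\mathcal J(\theta(s)).$$
If one exists, $f$ is *path differentiable* [3]. By reparametrization, it suffices to test Lipschitz curves. Conservative Jacobians are stable under the chain rule and equal the classical Jacobian almost everywhere. The Clarke Jacobian of a locally Lipschitz semialgebraic map is conservative.

### 2.3 Geometric tools

We use cell decomposition, definable choice, monotonicity and uniform finiteness freely [8]. In particular, every semialgebraic set is a finite union of $C^3$ graphs with bounded slope, up to permutations of coordinates.

**Lemma 2.1.** *Let $\psi(b,u)$ be semialgebraic, with $u\in\mathbb R$. There are $C$ and finitely many semialgebraic functions $h_i(b)$ with the following property. If $\delta=\min_i|u-h_i(b)|>0$, then $\psi(b,\cdot)$ is $C^1$ on $[u-\delta/2,u+\delta/2]$, varies there by a factor at most $C$, and*
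$$|\partial_u\psi(b,u)|\le C|\psi(b,u)|/\delta.$$
*Consequently, a semialgebraic function $\psi$ on a semialgebraic manifold $\mathcal N$ satisfies $|\nabla\psi|\le C|\psi|/\operatorname{dist}(\cdot,W)$ outside some closed semialgebraic set $W\subset\overline{\mathcal N}$ of smaller dimension.*

*Proof.* The preparation theorem [9] gives finitely many semialgebraic pieces on which $\psi=a(b)|u-h(b)|^\lambda U$, with $|U-1|\le1/2$. Prepare both $\psi$ and $\partial_u\psi$. Take as $h_i$ the centers $h$, the endpoints of the pieces and the nonsmooth points. Both functions then vary by a bounded factor on the stated interval, and the mean value theorem gives the bound. For the last claim, apply this along the coordinate lines of graph charts. ∎

**Theorem 2.2** (Fefferman–Shvartsman [11, Theorem 1.2]). *Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a pseudometric space. Suppose that its restriction to any set of at most $2^m$ points has a $\lambda$-Lipschitz selection. Then $\Gamma$ has a $C_m\lambda$-Lipschitz selection.*

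**Theorem 2.3** (Denjoy–Khintchine [19, IX.10.1], with [10, 3.1.8]). *Let $\sigma$ be a measurable real function on $E\subset\mathbb R$. Suppose that, for almost every $s\in E$, one of the sets $\{\sigma\ge\sigma(s)\}$ and $\{\sigma\le\sigma(s)\}$ has right density one at $s$. Then $E$ is, up to a null set, a countable union of sets on which $\sigma$ is Lipschitz.*

## 3 Trajectories of monotone inclusions

### 3.1 Regularity assumptions and averaged Jacobians

**Assumption 3.1.** The open set $\Theta\subset\mathbb R^p$ and the maps $g$, $B$, $x_0$ are semialgebraic, and:

1. $\mathcal A_\theta=\partial g_\theta$, where $g_\theta:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $(\theta,y)\mapsto\operatorname{prox}_{g_\theta}(y)$ is locally Lipschitz.
2. $B$ is locally Lipschitz in $(\theta,x)$ and $\beta$-Lipschitz in $x$.
3. $x_0$ is locally Lipschitz, and $\operatorname{dist}(0,\partial g_\theta(x_0(\theta)))$ is locally bounded.

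The map $B_\theta$ need not be monotone. Write $z=(\theta,x)$ and $D=\{z:\partial g_\theta(x)\neq\emptyset\}$. The right velocity of $z(t)=(\theta,x(t,\theta))$ is $V(z(t))$, for a semialgebraic field $V$ on $D$.

If $u\in\partial g_\theta(x)$, set $x'=\operatorname{prox}_{g_{\theta'}}(x+u)$ and $u'=x+u-x'$. Then, locally uniformly in $(\theta,x,u)$,
$$u'\in\partial g_{\theta'}(x'),\qquad|x-x'|=|u-u'|\le C|\theta-\theta'|.\tag{2}$$
By nonexpansiveness, $|\operatorname{prox}_{\gamma g_{\theta'}}(x+\gamma u)-x|\le(2+\gamma)C|\theta-\theta'|$. Hence $\operatorname{prox}_{\gamma g}$ is jointly locally Lipschitz for every $\gamma>0$. Define
$$H_\gamma(z)=\big(\theta,\operatorname{prox}_{\gamma g_\theta}(x-\gamma B_\theta(x))\big),\qquad V_\gamma(z)=\frac{H_\gamma(z)-z}{\gamma}.$$
As in [4], $H_\gamma$ has the conservative Jacobian $\mathcal J_\gamma(z)$ consisting of the matrices
$$\begin{pmatrix}I&0\\R_1-\gamma R_2B_1&R_2(I-\gamma B_2)\end{pmatrix},$$
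where $[R_1\ R_2]\in\mathrm{Jac}^c_{\operatorname{prox}_{\gamma g}}(\theta,x-\gamma B_\theta(x))$ and $[B_1\ B_2]\in\mathrm{Jac}^c_B(z)$. The matrix $R_2$ is symmetric with spectrum in $[0,1]$, so
$$|R_2e|^2+|(I-R_2)e|^2\le|e|^2.\tag{3}$$

Fix $T>0$ and let $\gamma=T/K$ for an integer $K$. Set $z_0=(\theta,x_0(\theta))$, $z_{k+1}=H_\gamma(z_k)$ and $d_k=V_\gamma(z_k)$. Let $z^\gamma(t)$ be the polygon passing through $z_k$ at time $k\gamma$.

**Example 3.2** (after [22]). Take $g(x)=\max(x,2x)$, $B=0$, $x_0=\theta\in(0,1)$ and $T=1$. Then $x(1,\theta)=\theta/2-1$. For every $K$, the derivative of $x_K$ is $0$ or $1$ almost everywhere.

To correct this, choose a measurable selection $J(t)\in\mathcal J_\gamma(z^\gamma(t))$ and put $\bar J_k=\operatorname{avg}_kJ$, where $\operatorname{avg}_k$ is the mean over $[k\gamma,(k+1)\gamma]$. The chain rule along the segment $[z_k,z_{k+1}]$ gives
$$d_{k+1}=\bar J_kd_k.\tag{4}$$
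In Example 3.2, the product of the averaged derivatives is therefore the ratio of the final to the initial velocity. For small $\gamma$ this is the correct value $1/2$.

**Definition 3.3.** Let $\mathcal J^T(\theta)$ be the set of all cluster points of
$$\begin{pmatrix}0&I\end{pmatrix}\bar J_{K-1}\cdots\bar J_0\begin{pmatrix}I\\X_0\end{pmatrix},\qquad X_0\in\mathrm{Jac}^c_{x_0}(\theta'),$$
computed at parameters $\theta'\to\theta$ with $K\to\infty$. Call $\theta$ *stable* if the products $J(t_l)\cdots J(t_k)$, with $t_i\in[i\gamma,(i+1)\gamma)$, are bounded uniformly over all selections, all $\theta'$ near $\theta$ and all small $\gamma$.

Stable parameters form an open set $\Theta_{\rm st}$. At such parameters, the products of the $\bar J_k$ are also bounded, by multilinearity.

**Theorem 3.4** (Path differentiability of trajectories). *Let Assumption 3.1 hold.*

1. *We have $\Theta_{\rm st}=\Theta$ if $g$ does not depend on $\theta$. More generally, this holds if $\theta\mapsto\partial g_\theta(x)$ is locally Lipschitz for the Hausdorff distance, uniformly in $x$. In all cases, $\Theta\setminus\Theta_{\rm st}$ lies in a semialgebraic set of dimension less than $p$.*
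2. *On $\Theta_{\rm st}$, the map $x(T,\cdot)$ is path differentiable, with conservative Jacobian $\mathcal J^T$.*

The following ingredient is proved in the appendix.

**Theorem 3.5** (Non-oscillation). *For every $\theta\in\Theta$ and every semialgebraic set $S$, the set $\{t\in[0,T]:(t,x(t,\theta))\in S\}$ is a finite union of points and intervals.*

### 3.2 Convergence of the scheme

Consider sequences $\theta_j\to\theta$ and $\gamma=\gamma_j\to0$, with polygons $z^j$.

**Lemma 3.6.** *The vectors $V_\gamma(z^j(t))$ and the sets $\mathcal J_\gamma(z^j(t))$ are uniformly bounded. Moreover, $z^j\to z$ uniformly, and both $\dot z^j$ and $V_\gamma(z^j)$ converge to $\dot z$ in $L^2(0,T)$.*

*Proof.* The vector $d_0$ is bounded by Assumption 3.1, and $|d_{k+1}|\le(1+\gamma\beta)|d_k|$. Since $V_\gamma$ is $O(1/\gamma)$-Lipschitz in $x$, it is bounded on the polygon. The estimate following (2) then bounds $R_1$, and hence $\mathcal J_\gamma$.

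Identify $d_k$ with its $x$-component. We have $-d_k-B_{\theta_j}(x_k)\in\partial g_{\theta_j}(x_{k+1})$. Test this by monotonicity against the approximations (2) of any point of the graph of $\partial g_\theta$, and integrate over time intervals. By maximality, every uniform cluster point solves (1). Thus $z^j\to z$ uniformly and $\dot z^j\to\dot z$ weakly.

Convexity gives
$$\gamma\sum_{k<K}|d_k|^2\le g_{\theta_j}(x_0)-g_{\theta_j}(x_K)-\gamma\sum_{k<K}\langle B_{\theta_j}(x_k),d_k\rangle.$$
For $u\in\partial g_\theta(x)$ we have $g_\theta(x)=e_\theta(x+u)-|u|^2/2$, where $e_\theta$ is the Moreau envelope. Its gradient $\mathrm{Id}-\operatorname{prox}_{g_\theta}$ is jointly continuous, so the difference of the values of $g$ passes to the limit. The right side therefore tends to $\int|\dot x|^2$, and the velocities converge strongly.

Finally, (3) and (4) give $|d_{k+1}|^2\le|d_k|^2-\operatorname{avg}_k|(I-R_2)d_k|^2+C\gamma$, so these averages have a bounded sum. On step $k$, the chain rule gives $|V_\gamma(z^j)-d_k|\le\operatorname{avg}_k|(I-R_2)d_k|+C\gamma$. Hence $\|V_\gamma(z^j)-\dot z^j\|_{L^2}^2=O(\gamma)$. ∎

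### 3.3 Transport of tangent vectors

Let $M=\{\iota(a)=(a,\varphi(a))\}\subset D$ be a semialgebraic $C^2$ graph on which $V$ is $C^2$. Write nearby points as $z=(a,\varphi(a)+y)$. For a matrix $Y$, put $E(z,Y)=D\iota(a)+(0,Y)$.

**Lemma 3.7.** *Fix an integer $N$. Outside a semialgebraic subset of $M$ of smaller dimension, each point $\bar z=\iota(\bar a)$ admits a constant $C$ with the following property. Given $\gamma\le1/C$, points $z_1,\dots,z_N$ within $1/C$ of $\bar z$, and $J_i\in\mathcal J_\gamma(z_i)$, there are matrices $Y_i$ such that*
$$|Y_i|\le C|y_i|,\quad\Big|\frac{J_i-I}{\gamma}E(z_i,Y_i)-D(V\circ\iota)(\bar a)\Big|\le C\big(|V_\gamma(z_i)-V(\bar z)|+|z_i-\bar z|\big),\tag{5}$$
$$|Y_i-Y_l|\le C\big(|y_i-y_l|+|y_l||a_i-a_l|\big).\tag{6}$$

*Proof.* Otherwise the property fails on an open set of coordinates $a$. Let $\kappa(a,\gamma)$ be the supremum of the constants $C\le1/\gamma$ for which it fails with step $\gamma$. By the monotonicity theorem, $\kappa(a,\gamma)\to\infty$ as $\gamma\to0$. Choose semialgebraic data $z_i(a,\gamma)$ and $J_i(a,\gamma)$ for which it fails with constant $\kappa/2$.

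By conservativity along coordinate lines, the identity
$$\gamma^{-1}(J_i-I)\partial_az_i=\partial_a[V_\gamma(z_i)]$$
holds outside a semialgebraic null set. So for generic $\bar a$ it holds for all small $\gamma$.

Apply Lemma 2.1, in each coordinate of $a$, to each component $\psi$ of
$$a_i-a,\quad a_i-a_l,\quad y_i,\quad y_i-y_l,\quad V_\gamma(z_i)-V(\iota(a)).$$
The functions $h$ of that lemma have limits as $\gamma\to0$, and a generic $\bar a$ avoids these limits. Thus $|\partial_a\psi|\le C|\psi|$ at $(\bar a,\gamma)$, with $C$ independent of small $\gamma$.

In particular, $Q_i=\partial_aa_i$ satisfies $Q_i=I+O(|a_i-\bar a|)$ and $Q_i-Q_l=O(|a_i-a_l|)$. Set $Y_i=(\partial_ay_i)Q_i^{-1}$, so that $E(z_i,Y_i)=(\partial_az_i)Q_i^{-1}$. Then (5) and (6) hold with a constant independent of $\gamma$, a contradiction. ∎

By decreasing induction on dimension, partition $D$ into finitely many such graphs, called *strata*, so that on each of them:

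- $V$, $B$ and $g$ are $C^2$, and the projection to $\theta$ has constant rank;
- Lemma 3.7 holds at every point, with $N=2^{(p+n)^2}$;
- $V$ is either everywhere tangent or nowhere tangent.

We call a stratum *sliding* if $V$ is tangent to it. By uniqueness, a trajectory that meets a sliding stratum stays in it for a positive time. By Theorem 3.5, each trajectory changes stratum at finitely many *switching times*. The open intervals between them are *sliding intervals*.

Write $P_j(t_2,t_1)=\bar J_{l-1}\cdots\bar J_k$, where $k=\lfloor t_1/\gamma\rfloor$ and $l=\lfloor t_2/\gamma\rfloor$.

**Lemma 3.8.** *Let $\theta$ be stable, and let $M$ be the stratum containing $\bar z=z(t_0)$.*

1. *If $v\in T_{\bar z}M$, then $\limsup_j|P_j(t_2,t_1)v-v|\le C\varepsilon$ for all small $\varepsilon$ and all $t_1\le t_2$ within $\varepsilon$ of $t_0$.*
2. *Let $t_0$ lie in a sliding interval, and let $\xi(t)\in T_{z(t)}M$ solve $\dot\xi=DV(z)\xi$. Then, for $t_1\le t_0\le t_2$ close together,*
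$$\limsup_j|P_j(t_2,t_1)\xi(t_1)-\xi(t_2)|\le C(t_2-t_1)^2.$$

*Proof.* For large $j$ and $t$ near $t_0$, let $(a(t),y(t))$ be the coordinates of $z^j(t)$. The matrices satisfying (5) for $z^j(t)$ and $J(t)$ form a nonempty compact convex set. Use the pseudometric
$$|y(t)-y(t')|+\|y\|_\infty|a(t)-a(t')|.$$
Lemma 3.7 and Theorem 2.2 give a selection $Y(t)$ with $|\dot Y|\le C(|\dot y|+\|y\|_\infty|\dot a|)$. For a $C^1$ function $\alpha$, put
$$w=E(z^j,Y)\alpha,\qquad w^*=\gamma^{-1}(J-I)w,\qquad w_k=w(k\gamma).$$
Then $\dot w$ and $w^*$ are bounded independently of $j$.

For part 1, take $\alpha$ constant with $D\iota(\bar a)\alpha=v$. On every step $k$ within $\varepsilon$ of $t_0$,
$$|w(t)-v|\le C\varepsilon+o(1),\qquad|w_{k+1}-J(t)w_k|\le C\gamma.\tag{7}$$
This does not use stability. Averaging, and telescoping with bounded products, proves part 1.

For part 2, take as $\alpha$ the $a$-component of $\xi$. By Lemma 3.6, $y\to0$ uniformly and $\dot y\to0$ in $L^2$. Hence $w\to\xi$ uniformly and $\dot w\to\dot\xi$ in $L^1$. By (5),
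$$\limsup_j\int_{t_1}^{t_2}|\dot w-w^*|\le C(t_2-t_1)^2.$$
We telescope the identity
$$w_{k+1}-\bar J_kw_k=\int_{k\gamma}^{(k+1)\gamma}(\dot w-w^*)+\operatorname{avg}_k\big[(J-I)(w-w_k)\big].$$
It remains to show that the last terms contribute $o(1)$. Replacing $w$ by $\xi$ in them costs at most $C\int|\dot w-\dot\xi|\to0$. They then become $(0,\operatorname{avg}_k(R_2-I)e)+O(\gamma^2)$, with $|e(t)|\le C\gamma$.

Transport any unit covector backward, and let $\lambda_k$ be its $x$-component. By (3),
$$|\lambda_k|^2\le(1+\gamma\beta)^2\big(|\lambda_{k+1}|^2-\operatorname{avg}_k|(I-R_2)\lambda_{k+1}|^2\big).$$
These averages therefore have a bounded sum. By Cauchy–Schwarz, the contribution is at most $C\gamma\sum_k\operatorname{avg}_k|(I-R_2)\lambda_{k+1}|+C\gamma=O(\sqrt\gamma)$. ∎

### 3.4 Derivatives of the exact trajectories

Near a stable parameter, the polygons are uniformly Lipschitz in $\theta$, by the chain rule with $t_i=i\gamma$. Thus $x$ is locally Lipschitz on $[0,T]\times\Theta_{\rm st}$. Fix a Lipschitz curve $\theta:[0,1]\to\Theta_{\rm st}$ and put
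$$z(s,t)=(\theta(s),x(t,\theta(s))),\qquad\xi=\partial_sz.$$

**Lemma 3.9.** *For almost every $s$, the function $\xi(s,\cdot)$ agrees almost everywhere on each sliding interval with a tangent solution of $\dot\xi=DV(z)\xi$. This solution and $\dot z$ have limits at both ends of the interval.*

*Proof.* Fix a stratum $M$ and rationals $t_1<t_2$. For those $s$ with $z(s,[t_1,t_2])\subset M$, the point $z(s,t)$ is the image of $z(s,t_1)$ under the $C^1$ flow of $V|_M$. Differentiating at almost every such $s$ proves the first claim.

By Theorem 3.5, near an endpoint every semialgebraic function of $z(t)$ is $C^1$. Its derivative is again such a function, so it is monotone. A bounded one thus has an integrable derivative. This applies to $\dot z=V(z)$.

Write $\xi=(\eta,\delta)$, $V=(0,-u-B)$ and $L(z)=\{e:(0,e)\in T_zM\}$. On the slice of $M$ with $\theta$ fixed, $u$ is monotone and $dg=\langle u,dx\rangle$. The form $\langle Du\,e,e'\rangle$ is therefore symmetric and positive semidefinite on $L(z)$. Choose a semialgebraic orthonormal eigenbasis $e_i$, with eigenvalues $\lambda_i$.

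The component of $\delta$ orthogonal to $L(z)$ is determined by $\eta$ and $z$. It is bounded and semialgebraic, so it has a limit. The bounded coordinates $\alpha_i=\langle\delta,e_i\rangle$ satisfy
$$\dot\alpha_i=-\lambda_i\alpha_i+k_i+(\text{integrable terms}),$$
with $k_i$ semialgebraic in $z$.

If $\lambda_i=0$, or if $k_i/\lambda_i$ is unbounded, then $k_i-\lambda_i\alpha_i$ has constant sign near the endpoint. It is then integrable, because $\alpha_i$ is bounded. Otherwise, $r=\alpha_i-k_i/\lambda_i$ is bounded and $\frac d{dt}|r|=-\lambda_i|r|+(\text{integrable terms})$, so $\lambda_i|r|$ is integrable. In all cases $\dot\alpha_i$ is integrable. ∎

The next lemma replaces the usual transversality assumption.

**Lemma 3.10** (Jump condition). *For almost every $s$, each switching time $t\in(0,T)$ admits a number $\tau$ and a vector $v$ tangent to the stratum of $z(s,t)$ such that*
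$$\xi(t-)+\tau\dot z(t-)=v=\xi(t+)+\tau\dot z(t+).\tag{8}$$
*Moreover, $\xi(0+)=\partial_sz(s,0)$ and $\xi(T-)=\partial_sz(s,T)$, and these two vectors are tangent to their strata.*

*Proof.* **Lipschitz graphs.** Extend $z$ constantly in time outside $[0,T]$, and let $\sigma$ be a Lipschitz function. The derivative of $s\mapsto z(s,\sigma(s))$ is almost everywhere tangent to the stratum containing that point. As $\varepsilon\downarrow0$, the curves
$$s\mapsto\frac1\varepsilon\int_0^\varepsilon z(s,\sigma(s)\pm r)\,dr$$
converge uniformly to this curve. By Lemma 3.9, their derivatives converge boundedly almost everywhere to $\xi(\sigma\pm)+\sigma'\dot z(\sigma\pm)$. So (8) holds at $t=\sigma(s)$ for almost every $s$, with $\tau=\sigma'(s)$. The choices $\sigma=0$ and $\sigma=T$ give the endpoint claims.

**Nonsliding strata.** Suppose that $z(s,t)$ lies in a nonsliding stratum $M$. For some integer $k$, we have $\operatorname{dist}(z(s,t+r),M)\ge r/k$ for all $r\in[0,1/k]$. Two pairs with this property and $0\le t'-t\le1/k$ satisfy
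$$(t'-t)/k\le|z(s,t')-z(s',t')|\le C|s-s'|.$$
All such pairs thus lie on countably many Lipschitz graphs.

**Sliding strata.** Let $M$ be sliding, with flow $\phi$. Let $\pi$ be a Lipschitz retraction onto the part of $M$ above a closed rational box. For sufficiently close rationals $t_1<t_2$, set
$$Z(s,t)=z(s,t)-\phi_{t-t_2}(\pi z(s,t_2)).$$
When $Z(s,t_2)=0$, let $\sigma(s)$ be the least $t\ge t_1$ such that $Z(s,\cdot)$ vanishes on $[t,t_2]$. This function is Borel. Every switching time with $z(s,t)\in M$ equals $\sigma(s)\in(t_1,t_2)$ for one of these countably many choices.

If $\partial_sZ(s,\sigma(s)-)=0$, then (8) holds with $\tau=0$, outside a null set of $s$. Cover the remaining $s$ by countably many measurable sets $E$. On each, after increasing $t_1$, some component $Z_*$ of $Z$ or of $-Z$ satisfies $\partial_sZ_*\ge c>0$ for almost all $t\in(t_1,\sigma(s))$. Also, $\partial_sZ_*=0$ almost everywhere on $\{Z_*=0\}$. Hence
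$$Z_*(s',t)-Z_*(s,t)\ge c\,\big|(s,s')\cap E\cap\{\sigma>t\}\big|-C\,\big|(s,s')\setminus E\big|.$$
This holds for almost every $t\in(t_1,t_2)$, and then for every such $t$ by right continuity.

Let $s$ be a density point of $E$, and put $t=\sigma(s)$. If $s'\in E$, $s'>s$ and $\sigma(s')\le t$, the left side vanishes. The set $\{\sigma>t\}$ then has relative measure $o(1)$ in $(s,s')$ as $s'\downarrow s$. So each such $s'$ near $s$ produces another one, at distance between $(s'-s)/4$ and $(s'-s)/2$ from $s$.

Either there are no such points near $s$, or they occur at all small scales and $\{\sigma\le t\}$ has right density one. Theorem 2.3 applies in both cases, which brings us back to Lipschitz graphs. ∎

### 3.5 Proof of Theorem 3.4

*Part 1.* The Hausdorff condition gives $|R_1|\le C\gamma$. Thus $|J|\le1+C\gamma$, and every parameter is stable.

In general, remove from $\Theta$ the projections of the strata on which the projection to $\theta$ has rank less than $p$. Take a remaining $\theta$, sequences $\theta_j\to\theta$ and $\gamma_j\to0$, arbitrary selections, and a time $t_0$. Each $\eta\in\mathbb R^p$ lifts to a vector $v$ tangent to the stratum of $z(t_0)$.

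Let $m_j\ge1$ be the largest norm of the products $P$ of Definition 3.3 over steps within $\varepsilon$ of $t_0$, including the empty product. Telescoping (7) gives $|Pv|\le C+(C\varepsilon+o(1))m_j$. On $\{0\}\times\mathbb R^n$, every product has norm at most $e^{\beta T}$. Hence $m_j\le C+(C\varepsilon+o(1))m_j$, and $m_j$ is bounded when $\varepsilon$ is small. A finite cover of $[0,T]$ proves stability.

*Part 2.* By stability and its definition, $\mathcal J^T$ is locally bounded, with nonempty values and closed graph. Fix a Lipschitz curve. Take $s$ satisfying Lemmas 3.9 and 3.10 and the chain rule for $x_0$. Consider a sequence defining an element $J^*\in\mathcal J^T(\theta(s))$, and extract a subsequence with $\dot z^j\to\dot z$ almost everywhere.

For times in sliding intervals, put
$$e(t_1,t_2)=\limsup_j|P_j(T,t_1)\xi(t_1)-P_j(T,t_2)\xi(t_2)|.$$
This is a pseudometric. By Lemma 3.8(2), $e(t_1,\cdot)$ has zero derivative, so $e$ vanishes within each sliding interval.

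Take $t_1<t_2$ on either side of a switching time, at which the velocities converge. By (4), $P_j(t_2,t_1)\dot z^j(t_1)=\dot z^j(t_2)$. Therefore
$$P_j(t_2,t_1)\xi(t_1)-\xi(t_2)=P_j(t_2,t_1)\big[\xi(t_1)+\tau\dot z^j(t_1)\big]-\big[\xi(t_2)+\tau\dot z^j(t_2)\big].$$
Let $j\to\infty$, and then let $t_1,t_2$ approach the switching time. Both brackets tend to $v$ by (8), so Lemma 3.8(1) shows that $e$ also vanishes between adjacent intervals.

At time $0$, the vectors $(\theta'(s),X_0\theta'(s))$ converge to $\partial_sz(s,0)$, since $\mathrm{Jac}^c_{x_0}$ has closed graph. Applying Lemma 3.8(1) at $0$ and at $T$, we conclude that $J^*\theta'(s)=\frac d{ds}x(T,\theta(s))$. ∎

## 4 Beyond subdifferentials?

The static theory of [4] treats subdifferentials and general monotone operators alike. For trajectories they behave differently. A monotone flow can fold a segment in half infinitely often in finite time, so that its diameter tends to zero while its length does not.

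**Theorem 4.1.** *There is a semialgebraic, strongly monotone, maximal monotone operator $\mathcal A$ on $\mathbb R^4$ with the following property. For some $T>0$ and some $C^1$ semialgebraic map $x_0$, with $\operatorname{dist}(0,\mathcal A(x_0(\theta)))$ bounded, the solution map $x(T,\cdot)$ of $\dot x\in-\mathcal A(x)$ is Lipschitz but not path differentiable.*

*Proof.* Write $x=(c,y)\in\mathbb C^2$. The variable $c$ will act as a clock.

**The clock.** Choose a $C^2$ function $\phi$ on $(0,\infty)$ with $\phi'>0$ and $\phi(2\sigma)=\phi(\sigma)+2\pi$, such that $e=e^{i\phi}$ is semialgebraic on $[1,2]$. To obtain it, approximate $\exp(2\pi i\log_2\sigma)$ in $C^2([1,2])$ by a polynomial with the same endpoint 2-jets, and normalize to modulus one.

For $c\ne0$, put $\rho=|c|^{1/b}$, and define $\sigma$ modulo powers of $2$ by $e(\sigma)=c/|c|$. Let
$$A_0(c)=\rho^{-1}\big(b+i\sigma\phi'(\sigma)\big)c,\qquad A_0(0)=0.$$
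The symmetric part of $DA_0$ is at least $(b-1-C)/\rho$, with $C$ independent of $b$. Fix an integer $b$ so large that $A_0$ is $1$-strongly monotone on the unit disc. The curve $c=\rho^be(\rho)$, with $\dot\rho=-1$, solves $\dot c=-A_0(c)$.

**The folds.** Let $m=b+1$ and $\sigma_j=2^{-j/m}$, and set $h=2^{-j}$ on $(\sigma_{j+1},\sigma_j]$. Choose a continuous piecewise linear $\omega\ge0$ that vanishes near each $\sigma_j$, has integral $\pi$ on each of these intervals, and satisfies $\omega(\sigma/2)=2\omega(\sigma)$. For small $\kappa>0$, define
$$\Omega(c)=\frac\sigma\rho\,\omega(\sigma),\qquad H(c)=\kappa(1+\rho)\Big(\frac\rho\sigma\Big)^mh(\sigma),\qquad k(c,y)=\Omega(c)\,(y-H(c)).$$
These functions are well defined and semialgebraic. On $\{0<|c|\le1,\ |y|\le8\kappa\rho^m\}$, give $\mathcal A(c,y)$ the values $(A_0(c),\,y/(1+\rho)-\vartheta)$, where
$$\text{(I)}\ \ \vartheta=0\ \text{ if }y\in\mathbb R\text{ and }k(c,y)\le0,\qquad\text{(II)}\ \ \vartheta=ik(c,y)\ \text{ if }\operatorname{Im}y\ge0.$$
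Also set $\mathcal A(0)=0$. We claim that any two points of this graph satisfy
$$\langle\vartheta-\vartheta',y-y'\rangle\le C\kappa|c-c'||y-y'|.$$
If $|c-c'|\ge\max(|c|,|c'|)/2$, this follows from $|\vartheta|\le C\kappa|c|$. Otherwise, homogeneity gives $|k(c,y')-k(c',y')|\le C\kappa|c-c'|$. This settles two points of type II, since multiplication by $i\Omega$ is skew. Two points of type I give zero. For $y$ of type II and $y'$ of type I,
$$\langle\vartheta,y-y'\rangle=k(c,y')\operatorname{Im}y\le\big(k(c,y')-k(c',y')\big)\operatorname{Im}y,$$
and $0\le\operatorname{Im}y\le|y-y'|$. The claim follows.

The same two cases give $|y'||\rho-\rho'|\le C\kappa|c-c'|$. So for small $\kappa$ the graph is $\frac14$-strongly monotone. A semialgebraic nonexpansive map has a semialgebraic nonexpansive extension to the whole space [1, Theorem A]. Applied to the Cayley transform of $\mathcal A-\frac14\mathrm{Id}$, this gives a maximal extension of $\mathcal A$ with the same modulus.

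**The flow.** Let $T=\sigma_1$. For $\theta=(\rho_0,s)$, with $\rho_0$ near $T$ and $s\in(0,1)$, set
$$x_0=\big(\rho_0^be(\rho_0),\ \kappa(1+\rho_0)s\big).$$
Write $y=\kappa(1+\rho)\hat y$. While $\rho$ decreases from $\sigma_j$ to $\sigma_{j+1}$, let the points $\hat y\in[0,2^{-j}]$ rest. Let those of $(2^{-j},2^{1-j}]$ rotate about $2^{-j}$ at angular speed $\Omega$, for a total angle $\pi$. These motions solve the inclusion, so by uniqueness they are the flow. The flow is Lipschitz in $\theta$ by monotonicity.

For $\rho_0=T$, we get $x(T,\theta)=0$ for all $s$. For $\rho_0=T+\sigma_j$, only finitely many folds have occurred by time $T$, so $|\partial_sx(T,\theta)|\ge\kappa$ almost everywhere. By closedness and local boundedness, a conservative Jacobian would contain, at every $(T,s)$, a matrix whose $s$-column has norm at least $\kappa$. This contradicts the chain rule along $\rho_0=T$. ∎

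## 5 Applications

### 5.1 Automatic differentiation of time stepping

Run the forward-backward scheme as usual. In the backward pass, evaluate the $k$-th Jacobian at $z_k+r_k(z_{k+1}-z_k)$, where the $r_k$ are independent and uniform on $[0,1]$. Let $G_K(\theta)$ be the resulting output for a $C^1$ loss $\ell(x_K)$.

**Corollary 5.1.** *Let Assumption 3.1 hold and let $\theta\in\Theta_{\rm st}$. The vectors $G_K(\theta')$ are uniformly bounded for $\theta'$ near $\theta$ and $K$ large. As $K\to\infty$ and $\theta'\to\theta$, all cluster points of $\mathbb E\,G_K(\theta')$ belong to the conservative gradient $\mathcal J^T(\theta)^\top\nabla\ell(x(T,\theta))$. For almost every $\theta\in\Theta$,*
$$\lim_{K\to\infty}\mathbb E\,G_K(\theta)=\nabla_\theta\big[\ell(x(T,\theta))\big].$$

*Proof.* The forward pass is deterministic. By independence, the expectation of the product is $\bar J_{K-1}\cdots\bar J_0$. Apply stability and Theorem 3.4. ∎

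### 5.2 Constrained, frictional and primal-dual dynamics

With $B$ and $x_0$ as in Assumption 3.1, every parameter is stable in the following cases.

- **Projected dynamics.** The function $g$ is the indicator of a closed convex semialgebraic set, such as an intersection of semidefinite and second-order cone constraints. No constraint qualification is needed.
- **Friction and total variation.** Here $g_\theta(x)=\sum_i\mu_i(\theta)|K_ix|$. The matrices $K_i$ are arbitrary, and the weights are nonnegative, semialgebraic and locally Lipschitz.
- **Primal-dual flows.** Here $g(x,y)=g_1(x)+g_2(y)$ is closed, proper, convex and semialgebraic, and $B_\theta(x,y)=(K_\theta^\top y,-K_\theta x)$. Neither strong convexity nor surjectivity of $K_\theta$ is needed.

## 6 Conclusion

Conservative calculus extends from equilibria to trajectories when the set-valued operator is a semialgebraic subdifferential. It does not extend to all semialgebraic monotone operators.

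**Choice of Jacobian.** Averaging along the step is what gives (4). Example 3.2 shows that ordinary backpropagation cannot take its place. We obtain no convergence rate in $\gamma$.

**Choice of parameters.** When the singularities of $g_\theta$ move with $\theta$, we do not know whether the exceptional set in Theorem 3.4 can be nonempty under Assumption 3.1.

**Choice of function class.** Lemma 2.1 uses polynomial boundedness. Our proof therefore does not cover all data definable with the exponential function.

## Appendix: proof of Theorem 3.5

The notation of this appendix is local to it. Fix $\theta$. By compactness, it suffices to work on one side of a time $t_*$. We call a time *late* if it is close to $t_*$ on that side. Dots denote right derivatives.

A path is *tame* if every semialgebraic set eventually contains it or eventually misses it. Along a tame path, semialgebraic functions have eventually constant signs and have limits in $[-\infty,+\infty]$. We must show that $z(t)=(t,x(t))$ is tame.

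Put $f(z)=g_\theta(x)-t$ and $B(z)=(0,B_\theta(x))$. Let $V$ be the right velocity on $D=\mathbb R\times\operatorname{dom}\partial g_\theta$. Since $-V-B\in\partial f$, we have
$$df=-\langle V+B,dz\rangle\tag{9}$$
along every differentiable curve in $D$ on which $f$ is differentiable. By Section 2.1, this also holds for right derivatives along the trajectory.

### A.1 Motion in a tube

A *tube* has three ingredients. The first is a semialgebraic $C^2$ manifold $\mathcal N\subset\mathbb R^{n+1}\times(0,\infty)$, with points $b=(c,\rho)$. The second is a semialgebraic $C^1$ map $z\mapsto b(z)\in\mathcal N$ on an open set. The third is a filter of late times at which $z(t)$ lies in this open set. We require:

- $Y=(z-c)/\rho$ is bounded, and $\nu=(Y,(|Y|^2-1)/2)$ is normal to $\mathcal N$ at $b$;
- along the filter, $\rho\to0$, the path $b(z(t))$ is tame, and its distance to each lower-dimensional semialgebraic subset of $\overline{\mathcal N}$ is $\gtrsim\rho$.

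Let $\mathcal K$ be the ordered field of germs of semialgebraic functions on $\mathcal N$ along this path. Estimates at points $z\in D$ are understood over a semialgebraic subset of $\mathcal N$ that eventually contains the path. Lemma 2.1 gives $\rho|\nabla\psi|\lesssim|\psi|$ for $\psi\in\mathcal K$. If $\psi$ is bounded, subtracting its limit gives $\rho|\nabla\psi|=o(1)$.

A *gauge* is a function $N(w)=C(1+\sum_l|D\psi_l\,w|)$ of tangent vectors, with finitely many bounded $\psi_l\in\mathcal K$. Like constants, gauges may change from line to line. They satisfy
$$N(w)\le N(w')+o(|w-w'|/\rho).\tag{10}$$

A *section* is a semialgebraic map $\zeta$ into $D$ with $b(\zeta(b))=b$. We use the following *uniformity principle*, in which $v$ is a fixed semialgebraic vector field on $\mathcal N$. If a semialgebraic function is bounded above on each section by some constant, or by some $N(v)$, then a single such bound holds everywhere. To see this, take a section on which the function exceeds the smaller of $(1+|v|)/\rho$ and its fiberwise supremum minus one. Every gauge satisfies $N(v)=o((1+|v|)/\rho)$.

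Let $X=Db\,V$ and $\dot Y=DY\,V$. For $w=(w_c,w_\rho)$ tangent to $\mathcal N$, put $Ow=w_c+w_\rho Y$. Then $\delta z=O\delta b+\rho\,\delta Y$. Normality of $\nu$ gives
$$\langle Ow,Ow'\rangle=\langle w,w'\rangle,\qquad\langle Ow,\delta Y\rangle=\langle w,\delta\nu\rangle=-\langle\mathrm{II}(w,\delta b),\nu\rangle,$$
where $\mathrm{II}$ is the second fundamental form. Thus
$$\langle V,\delta z\rangle=\langle X,\delta b\rangle-2\rho\langle\mathrm{II}(X,\delta b),\nu\rangle+\rho^2\langle\dot Y,\delta Y\rangle.$$
The tangent projector is bounded, so $|\mathrm{II}(X,\cdot)|\le N(X)$. With $F=(f+\langle B(c),z-c\rangle)/\rho^2$, equation (9) becomes
$$d(\rho^2F)=-\langle X+(B(c),0)+e,\,db\rangle-\rho^2\langle Q,dY\rangle,\tag{11}$$
where $|e|\le\rho N(X)$ and $Q=\dot Y+(B(z)-B(c))/\rho=\dot Y+O(1)$.

Put $q=1+|Q|$. On a section $\zeta$, applying (11) to $V$ and to $D\zeta\,X$ and subtracting gives
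$$\dot F-D(F\circ\zeta)X\le-q^2+qN(X).\tag{12}$$
For $h\in\mathcal K$, let $v_h$ be the tangential part of $-\nabla(\rho^2h)-(B(c),0)$. Then $|v_h-v_{h'}|\lesssim\rho|h-h'|$.

**Lemma A.1.** *There are centers $h_1<\dots<h_k$ in $\mathcal K$ and a gauge $N_0$ with the following properties. We write $S=q+N_0(X)$, $v_i=v_{h_i}$, $\Delta_i=h_{i+1}-h_i$ and $\lambda_i=(F-h_i)/\Delta_i$.*

1. *We have $\min_i|F-h_i|\lesssim S$. For each $h\in\mathcal K$, $|X-v_h|\lesssim\rho(|F-h|+S)$.*
2. *We have $\dot\lambda_i<0$ whenever $\lambda_i\in[1/3,2/3]$.*
3. *If $F=h$ and $\dot F\ge Dh\,X$ on a section, then $\min_i|h-h_i|\le N(v_h)$.*
4. *There is a set in the filter such that $\int_IS\le C$ on all intervals $I$ contained in it. In particular, $\int_I|\dot Y|\le C$.*

*Proof.* **Part 1.** We use talwegs, following Kurdyka [13]. Let $\sigma(b,u)$ be the infimum of $q$ on the level $F=u$ above $b$. Choose semialgebraically a point of each nonempty level with $q\le2\sigma$. Along this curve, (11) gives $|\partial_uY|\ge1/(2\sigma)$ except at finitely many levels. Its length is uniformly bounded, because $Y$ is bounded and semialgebraic. Lemma 2.1, applied to $\sigma$ extended by zero, now gives centers with $\min_i|u-h_i|\lesssim\sigma$.

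On a section, (11) gives
$$|X-v_h|\le|\nabla(\rho^2(F\circ\zeta-h))|+\rho^2q\,|D(Y\circ\zeta)|+|e|\lesssim\rho(|F-h|+S).$$
The uniformity principle completes part 1.

**Part 2.** Suppose that it fails on a section. There $\Delta_i\lesssim S$, and $\lambda_i\circ\zeta$ is bounded. So (12) gives
$$0\le\Delta_i\dot\lambda_i\le\Delta_iN(X)-q^2+qN(X),$$
whence $S\le N(X)$. By part 1 and (10), $\Delta_i\le N(v_{i+1})$. At every point whose nearest center is $h_{i+1}$, it follows that $\Delta_i\le N(X)+o(S)$. We may thus delete $h_{i+1}$ and enlarge $N_0$, preserving part 1. After finitely many deletions, part 2 holds.

**Part 3.** Inequality (12) gives $S\le N(X)\le N(v_h)+o(S)$. Now use part 1.

**Part 4.** By part 2, the index of the nearest center is nonincreasing on $I$. We may therefore assume that $|X-v|\le C\rho S$ for one fixed $v=v_i$, and work on the semialgebraic set where this holds. On it, (10) gives $N(X)\le N(v)+o(q)$, after enlarging the gauge. If $D\psi\,v$ has constant sign on $I$, then
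$$\int_I|D\psi\,X|\le\operatorname{osc}_I\psi+C\sup_I(\rho|\nabla\psi|)\int_IS.\tag{13}$$
Hence $\int_IN(X)$ and $\int_IN(v)$ are $o(1)(1+\int_IS)$ for every gauge. It suffices to find a bounded function $\Phi$, continuous along the trajectory, with
$$\dot\Phi\le-q/16+N(v)\tag{14}$$
outside a countable set of times.

Let $\phi_0(b,u)$ be the total $\ell^1$-length, in the variable $Y$, of the smooth pieces of the talweg below level $u$. This function is bounded and semialgebraic. Outside finitely many *break levels* $u=h(b)$, it is $C^1$, and $\partial_u\phi_0\ge1/(2q)$ at $u=F$. Put $\Phi_0=\phi_0(b,F)$. On a section avoiding the break levels, (12) gives
$$\dot\Phi_0\le N(X)+\partial_u\phi_0\,(-q^2+qN(X)).$$
By the uniformity principle, there is one function $M=N(v)\ge1$ such that
$$\dot\Phi_0\le\partial_u\phi_0\;q\,(M-q/2).$$

Let $\phi(b,\cdot)$ be the primitive of $\min(\partial_u\phi_0,1/M)$ that vanishes at $-\infty$. It is bounded, semialgebraic and Lipschitz in $u$. Add its nonsmooth levels to the break levels, and set $\Phi=\phi(b,F)$. On a section avoiding these levels,
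$$\dot\Phi=D(\Phi\circ\zeta)X+\frac{\partial_u\phi}{\partial_u\phi_0}\big(\dot\Phi_0-D(\Phi_0\circ\zeta)X\big)\le N(X)+\partial_u\phi\;q\,(M-q/2).$$
The last term is at most $-q/8$ if $q\ge4M$, and at most $4M$ otherwise. The uniformity principle gives (14) off the break levels.

At a break level $h$, the times with $F=h$ and $\dot F\ne Dh\,X$ are isolated from the right, hence countable. On a section with $F=h$ and $\dot F=Dh\,X$, inequality (12) gives $q\le N(X)$, while $\dot\Phi=D[\phi(b,h(b))]X\le N(X)$. So (14) holds there too. ∎

### A.2 Induction on dimension

Write $d_W(t)=\min(1,\operatorname{dist}(z(t),W))$. We prove that either $z$ is tame, or the following statement holds for all $m\le n+1$.

$(T_m)$ *For each closed semialgebraic $W$ of dimension less than $m$, eventually $d_W>0$, and some tame path $\tilde z$ satisfies $|z-\tilde z|=o(d_W)$.*

For $(T_0)$, take $\tilde z=z(t_*)$. Under $(T_{n+1})$, the path eventually avoids the boundary of each semialgebraic set, so it is tame.

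Assume $(T_m)$. It suffices to treat the closure of one $m$-dimensional $C^3$ graph $M$ of bounded slope. Indeed, once each graph of a finite union has its tame approximation, the ratios of the distances to these graphs have limits, and we take the nearest graph.

Put $r=d_M$. Suppose that $r\ne o(d_W)$ for some $W$ of dimension less than $m$. The path given by $(T_m)$ shows that $r/d_W$ has a positive, possibly infinite, limit. The same path then works for $M$.

We may thus assume that $r=o(d_W)$ for all such $W$. By Lemma 2.1, the curvature of $M$ near $z(t)$ is $O(1/d_W)$ for some such $W$. The nearest point $a(t)\in M$ is therefore unique and continuous. It avoids every lower-dimensional semialgebraic set, so it is tame. If $r$ is eventually zero, we are done, so suppose it is not.

Let $\rho$ be a positive semialgebraic function on $M$, evaluated at $a(t)$, with $r\neq o(\rho)$. Tameness gives $\rho=o(d_W)$ for all $W$ as above. After dilation by $1/\rho(a)$, Lemma 2.1 shows that $M$ tends to a plane and $\rho$ tends to $1$, in $C^2$ on bounded sets. For $r<2\rho$, the function
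$$c\mapsto\big(|z-c|^2+\rho(c)^2\big)/\rho(c)$$
on $M$ therefore has a unique critical point within $\rho(a)$ of $a$, and this point is nondegenerate. The critical point equation says precisely that $\nu$ is normal to the graph of $\rho$. If $r\le\rho$ at arbitrarily late times, this graph and these times form a *narrow tube*. When $r=\rho(a)$, we have $c=a$.

**Case 1: some $\rho$ satisfies $r=O(\rho)$ and $r\ne o(\rho)$.** After scaling $\rho$, the narrow tube contains all late times. By Lemma A.1(4), $Y$ has a limit $Y_\infty$. The path $\tilde z=c+\rho(c)Y_\infty$ is tame, and $|z-\tilde z|=o(\rho)$. So $r/\rho$ has a limit, necessarily positive, and $\tilde z$ works for $M$.

**Case 2: there is no such $\rho$.** Let $\mathcal L$ be the set of nonnegative semialgebraic $\rho$ with $r\ne O(\rho)$. Every other positive $\rho$ satisfies $r=o(\rho)$. Take $\mathcal N=M\times(0,\infty)$ and $b=(a,r)$. Use the filter generated by the sets of late times at which $r>\rho$, for $\rho\in\mathcal L$.

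Along this filter, $|h(a)|/r$ tends to $0$ or $\infty$ for every semialgebraic $h$. Also, $h$ varies by a factor $1+o(1)$ within distance $r$ of $a$. By cell decomposition, we obtain a tube, which we call the *wide tube*.

We prove below that $r>\rho$ eventually, for every $\rho\in\mathcal L$. Lemma A.1(4) then applies at all late times, so $Y$ converges. The tame path $a+rY_\infty$ completes the induction.

### A.3 Excluding returns to smaller scales

*Suppose first that $\mathcal L=\{0\}$ and that $r$ has arbitrarily late zeros.* Then $m\ge1$, since time is a coordinate. Removing lower-dimensional sets from $M$, we may assume that $V$ is $C^1$ on $M$ and is everywhere or nowhere tangent. If it is tangent, uniqueness makes $r$ eventually zero, which we excluded.

Otherwise, put $\chi(a)=\operatorname{dist}(V(a),T_aM)>0$. Recall that $V(a)$ is the unique element of least norm of a set-valued map with closed graph. So for small $\tau$, the conditions $|z'-a|\le2\tau|V(a)|$ and $|V(z')|\le e^{\beta\tau}|V(a)|$ imply $|V(z')-V(a)|\le\chi/2$. A trajectory starting at $a$ then lies, after time $\tau$, in the ball with center $a+\tau V(a)$ and radius $\tau\chi/2$. For small $\tau$, this closed ball misses $\overline M$.

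Choose such a $\tau(a)$ semialgebraically. After shrinking $M$, we may take it continuous, with $4\tau|V(a)|$ below the distances from $a$ to $\overline M\setminus M$ and to $\{t=t_*\}$. The union $\Sigma$ of these balls then has closure disjoint from $M$. We get $r\ge\operatorname{dist}(a,\Sigma)>0$ at arbitrarily late times, which contradicts $\mathcal L=\{0\}$.

*Suppose now that a positive $\rho\in\mathcal L$ satisfies $\liminf r/\rho<\infty$.* Enlarge $\rho$ within $\mathcal L$ so that $\liminf r/\rho<1$ and the estimates of Lemma A.1 for the wide tube hold whenever $r\ge\rho$. The ratio $r/\rho$ crosses every compact interval of $[1,\infty)$ infinitely often in both directions. Put $\mu_i=D\log(r/\rho)\,v_i$.

Call the gap $i$ *recurrent* if, for every $\kappa\ge1$, both $\lambda_i\le1/3$ and $\lambda_i\ge2/3$ occur at arbitrarily late times with $r\ge\kappa\rho$. Multiply $\rho$ by a large constant. Each other gap then satisfies $\lambda_i>1/3$ at all late times with $r\ge\rho$, or $\lambda_i<2/3$ at all such times.

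These one-sided bounds select a block of consecutive centers joined by recurrent gaps. At all late times with $r\ge\rho$, the nearest center $h_i$ of the block satisfies $|F-h_i|\le CS$. Consequently,
$$|X-v_i|\le CrS,\qquad\Big|\frac d{dt}\log\frac r\rho-\mu_i\Big|\le CS.\tag{15}$$

**Recurrent gaps are small.** We claim that, for a recurrent gap and constants $\kappa\ge1$ and $\varepsilon>0$, some gauge built from functions of $a$ alone satisfies
$$\Delta_i\le N(v_i)+\varepsilon|\mu_i|\qquad\text{at }r=\kappa\rho(a).\tag{16}$$
Apply Lemma A.1 to the narrow tube of radius $\kappa\rho$. Choose a real $\lambda\in(1/3,2/3)$ such that, on $r=\kappa\rho$, the level $h=h_i+\lambda\Delta_i$ is at distance $\gtrsim\Delta_i$ from all centers of that tube. Only finitely many values of $\lambda$ are excluded.

Compute $F-h$ in the wide tube when $r\ge\kappa\rho$, and in the narrow tube when $r\le\kappa\rho$. The two expressions agree at the junction. This gives a continuous function of time, which changes sign infinitely often. By Lemma A.1(2), it cannot pass from zero to positive values in the wide tube. It therefore does so in the narrow tube at arbitrarily late times.

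Lemma A.1(3) for the narrow tube gives $\Delta_i\le N(v_h')$, where $v_h'$ is the projection of $v_h$ onto the tangent space of the graph of $\kappa\rho$. Since $|v_h'-v_i|\lesssim r(\Delta_i+|\mu_i|)$, inequality (10) proves (16).

**Choice of an annulus.** Fix a small $\varepsilon$ and a large $\Lambda$. Take one gauge for all recurrent gaps and all $\kappa=1,\Lambda,\dots,\Lambda^L$. Selecting gradients that span a parallelepiped of maximal volume, we may assume that it involves at most $m$ functions $\psi_l$.

For fixed $a$, consider the radii at which one of the inequalities (16) changes truth value, or at which some $\mu_i$ or $D\psi_l\,v_i$ changes sign. Treat $\nabla\psi_l(a)$ and the constant of the gauge as parameters. Uniform finiteness then bounds the number of these radii independently of $L$.

For $L$ large, some annulus $\Lambda^j\rho\le r\le\Lambda^{j+1}\rho$ contains none of them. By tameness of $a$, the index $j$ and the signs can be taken constant at late times. On this annulus (16) holds throughout.

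**The contradiction.** Fix an index $i_0$ in the block. The quantities $|v_i-v_{i_0}|/r$ and $|\mu_i-\mu_{i_0}|$ are at most a constant times the total width of the block. Summing (16) and using the smallness of $\varepsilon$ gives
$$|\mu_i-\mu_{i_0}|\le|\mu_{i_0}|+N(v_i).$$
Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma\mu_{i_0}\ge0$ on the annulus. By (10) and (15),
$$\varsigma\,\frac d{dt}\log\frac r\rho\ge-CS-N(X).$$
Integrate over a late crossing of the annulus in the direction opposite to $\varsigma$. During the crossing, the nearest center changes at most $k$ times, and $\int S\le C$. By (13), $\int N(X)=o(1)$. We obtain $\log\Lambda\le C+o(1)$, with $C$ independent of $\Lambda$. This is false for large $\Lambda$, which proves Theorem 3.5. ∎
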